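\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\adv}{\mathrm{adv}}
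\newcommand{\LR}{\mathrm{LeakyRelu}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\dotp}[2]{\langle #1, #2 \rangle}

\title{Distribution-Independent Learning with Massart Noise\\ Beyond Halfspaces: A Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which concept classes can be learned with Massart noise under an arbitrary marginal distribution. Diakonikolas, Gouleakis and Tzamos (2019) showed that halfspaces can be learned efficiently to error $\eta+\eps$, where $\eta$ is the noise rate, and asked what other classes admit such algorithms.

We answer this question for statistical query (SQ) algorithms with access to unlabeled data. A class is learnable if and only if unlabeled data suffice to compute a feature map in which every concept has negative LeakyRelu loss. The equivalence preserves polynomial running time. Hence the halfspace algorithm, with its preprocessing step replaced, learns every class that any such algorithm learns.

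We give two applications. First, any Boolean function of one {\em unrestricted} halfspace and polylogarithmically many halfspaces of inverse-polynomial margin can be learned to error $\eta+\eps$ in quasi-polynomial time. To our knowledge, this is new even without noise. Second, for every $\eta_0\in(0,1/2)$ there is a class that can be learned to optimal error with polynomially many queries at every rate below $\eta_0$, and that has exponential SQ complexity at rate $\eta_0$, even for weak learning.
\end{abstract}

\section{Introduction}\label{sec:intro}

A concept class is a set $\CC$ of Boolean functions $f:X\to\{\pm1\}$. Whether $\CC$ can be learned from noisy examples depends on the kind of noise. For Random Classification Noise (RCN), where all labels are flipped with the same probability, there is a general theory. Kearns~\cite{Kea98} showed that every algorithm based on statistical queries tolerates RCN at every rate below $1/2$, and Blum et al.~\cite{BFJKMR94} characterized what such algorithms can weakly learn. This paper develops a corresponding theory for the model in which the flipping probability may depend on the example~\cite{Slo88,MN06}.

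\begin{definition}[Massart Noise Model]\label{def:massart}
Let $f\in\CC$, let $\D_\bx$ be any distribution on $X$, and let $0\le\eta<1/2$. A distribution $\D$ on $X\times\{\pm1\}$ with marginal $\D_\bx$ has {\em Massart noise of rate $\eta$} with respect to $f$ if $\pr[y\ne f(\bx)\mid\bx]\le\eta$ for all $\bx$. Equivalently,
\[
\E[y\mid\bx]=W(\bx)f(\bx)\quad\text{for an unknown function } W:X\to[1-2\eta,1].
\]
The error of a hypothesis $h$ is $\pr_{(\bx,y)\sim\D}[h(\bx)\ne y]$, and $\opt$ is the error of $f$.
\end{definition}

Diakonikolas, Gouleakis and Tzamos~\cite{DGT19} gave a polynomial-time, distribution-independent algorithm that learns halfspaces in this model to error $\eta+\eps$. Each round of their algorithm removes outliers, minimizes a LeakyRelu loss, and classifies the points far from the resulting hyperplane. They pointed out that Kearns's theorem does not carry over to Massart noise, and they closed by asking about other concept classes. We study that question in the following form:
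\begin{center}
{\em Which concept classes can be learned with Massart noise under every marginal,\\ and does any of them need a different kind of algorithm?}
\end{center}

\subsection{Our Results}\label{ssec:results}

Throughout, an {\em SQ learner} may draw unlabeled examples and make statistical queries to the noisy distribution $\D$. Its {\em complexity} bounds the number of examples, the number of queries and the inverse tolerance (see Section~\ref{ssec:prelims}). Our characterization uses the following notion, which does not refer to noise. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$, and $\B_N$ is the Euclidean unit ball of $\R^N$.

\begin{definition}[Leaky Embedding]\label{def:embedding}
Fix $f$ and $\D_\bx$. For $\beta\in[0,1]$ and $G:X\to\R$, let
\[
\adv_\beta(G)=\E_{\bx\sim\D_\bx}\big[\beta\,(f(\bx)G(\bx))_+-(f(\bx)G(\bx))_-\big].
\]
A {\em $\beta$-leaky embedding of size $T$} for $\CC$ is a randomized procedure that draws at most $T$ unlabeled examples and outputs a map $\phi:X\to\B_N$ with $N\le T$, with the following guarantee. For every $\D_\bx$ and every $f\in\CC$, with probability at least $2/3$ there is a $\bw\in\B_N$ with $\adv_\beta(\dotp{\bw}{\phi})\ge1/T$.
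\end{definition}

Thus some linear function of the features has the sign of $f$ wherever most of its magnitude lies. It may be tiny, and wrong, on most of the domain. Up to a positive factor, $-\adv_\beta$ is the LeakyRelu loss of~\cite{DGT19} evaluated on clean labels.

\begin{theorem}[Main Result]\label{thm:main}
For a family of concept classes $\CC_n$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For all $\eta<1/2$, $\CC_n$ has a weak SQ learner at noise rate $\eta$ of complexity $\poly(n,1/(1-2\eta))$.
\item For all $\beta\in(0,1]$, $\CC_n$ has a $\beta$-leaky embedding of size $\poly(n,1/\beta)$.
\item For all $\eta<1/2$ and $\eps>0$, $\CC_n$ has an SQ learner of complexity $\poly(n,1/\eps)$ that achieves error $\eta+\eps$ at noise rate $\eta$.
\end{enumerate}
The equivalence also holds if all three procedures must run in polynomial time. The learner in (c) can always be taken to be the algorithm of~\cite{DGT19}, with the embedding in place of outlier removal.
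\end{theorem}

\noindent See Theorems~\ref{thm:weak} and~\ref{thm:strong} for quantitative statements. In particular, at each {\em fixed} rate $\eta$, weak learnability is equivalent to the existence of a $(1-2\eta)$-leaky embedding.

The freedom to be wrong where the magnitude is small leads to new algorithms.

\begin{theorem}[Functions of Several Halfspaces]\label{thm:halfspaces-informal}
Consider the Boolean functions of one arbitrary halfspace and $k\ge1$ halfspaces of margin $\gamma$, on $d$-dimensional examples of bit complexity $b$. This class can be learned with Massart noise to error $\eta+\eps$, under every marginal, in time
\[
(d/\gamma)^{O(k\log(2k)\log(d/\gamma))}\cdot\poly(b,1/\eps).
\]
\end{theorem}

\noindent For example, the intersection of an arbitrary halfspace with a majority function on $\{\pm1\}^d$ is learnable in time $d^{O(\log d)}\poly(1/\eps)$. Such intersections can have threshold degree $d^{\Omega(1)}$~\cite{She13}, so representing them as polynomial threshold functions takes time $2^{d^{\Omega(1)}}$.

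Finally, we show that no two noise rates are equivalent.

\begin{theorem}[Every Noise Rate Is a Threshold]\label{thm:threshold}
For all sufficiently large $n$ and all $\eta_0\in[1/n,1/2)$, there is a class of $2^n$ functions on $\{0,1\}^n$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item At noise rate $\eta_0-1/n$, it has an SQ learner of complexity $\poly(n,1/\eps)$ that achieves error $\opt+\eps$ under every marginal.
\item At noise rate $\eta_0$, every weak SQ learner has complexity $2^{\Omega(n)}$, even under the uniform marginal.
\end{enumerate}
\end{theorem}

\noindent Taking $\eta_0=1/n$ gives a class that has polynomial SQ complexity without noise, and hence with RCN of any constant rate below $1/2$, but exponential complexity with Massart noise of rate $1/n$.

\medskip
\noindent{\bf Discussion.}
These results have three limitations. First, Theorem~\ref{thm:main} characterizes SQ learners, not all efficient learners. The same is true of the classical theory for RCN~\cite{BKW03}. Second, Theorem~\ref{thm:halfspaces-informal} allows only one halfspace without a margin, so it does not solve the general problem of learning an intersection of two halfspaces. Third, Theorem~\ref{thm:threshold} concerns query complexity. Its classes are random, and the learner in part (a) takes exponential time and relies on its unlabeled examples.

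\medskip
\noindent{\bf Broader Context.}
One may ask whether distribution-independent learning ever goes beyond linear methods. If the features must be fixed in advance, it does, both for SQ algorithms~\cite{Pat26} and for networks trained by gradient descent~\cite{Bar26}. Theorem~\ref{thm:main} gives a complementary statement. An SQ algorithm that tolerates Massart noise can always be replaced by a decision list of linear classifiers, each using features computed from the unlabeled examples that reach it.

\subsection{Technical Overview}\label{ssec:techniques}

\paragraph{From a Learner to an Embedding.}
Run the learner, answer its queries as if the labels were pure noise, and record the queries and the final hypothesis. This uses no labels. For each noise function $W$, one of the recorded functions is likely to correlate with $Wf$, since otherwise the answers were valid and the learner failed. We then exchange quantifiers and obtain a single linear combination $G$ that correlates with $Wf$ for {\em all} $W$. The worst $W$ equals $1-2\eta$ where $G$ has the correct sign and $1$ elsewhere. The resulting correlation is exactly $\adv_{1-2\eta}(G)$. So the LeakyRelu loss is the value of the Massart adversary's best response.

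\paragraph{From an Embedding to a Learner.}
The analysis in~\cite{DGT19} uses the target halfspace only to show that the noisy LeakyRelu loss has a negative minimum. A $\beta$-leaky embedding gives the same conclusion once the parameter of the loss is set to $(\eta+\beta)/(1+\beta)$. Their thresholding argument then classifies a noticeable region, and we recompute the embedding on what remains.

\paragraph{One Halfspace Has a Margin for Free.}
A Forster transform rescales the examples so that an unknown linear form $s_0$ has inverse-polynomial magnitude on an inverse-polynomial fraction of them. We cannot find these points, but we can multiply by $s_0^{2p}$ in the analysis. We take a polynomial that has the correct sign whenever all $k+1$ halfspaces have a margin. For polylogarithmic $p$, the factor $s_0^{2p}$ suppresses its mistakes.

\paragraph{Thresholds.}
We start from random halfspaces and build a fixed, biased pattern of sign flips into each concept. At rate $\eta_0$, the adversary cancels the bias exactly and leaves a random matrix. Below $\eta_0$, some correlation with the halfspace survives and confines the target to a short list. A marginal tailored to the target could also cancel the bias. We show that any one sufficiently spread marginal does so for only polynomially many concepts, which the learner identifies from unlabeled data.

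\subsection{Prior and Related Work}\label{ssec:related}

For halfspaces, the result of~\cite{DGT19} was made proper in~\cite{CKMY20}, and its sample complexity was made independent of $b$ in~\cite{DKT21}. Improving substantially on error $\eta$ is hard for SQ algorithms~\cite{DK22,NT22} and under cryptographic assumptions~\cite{DKMR22}. Chen et al.~\cite{CKMY20} also connected Massart noise to correlational queries. The boosting algorithm of~\cite{DIKLST21} turns weak Massart learners, not necessarily SQ, into learners with error $\eta+\eps$. The implication from (a) to (c) in Theorem~\ref{thm:main} is therefore essentially known. Our contribution is the equivalence with (b).

Answering all queries with zero is the classical method for SQ lower bounds~\cite{BFJKMR94}. Feldman~\cite{Fel08} used it to characterize distribution-independent learning from correlational queries alone. The work closest to Theorem~\ref{thm:weak} is that of Daniely and Feldman~\cite{DF19}, who used a duality argument to show that label-non-adaptive SQ learning implies low margin complexity. Our proof follows the same pattern. Those results give a large margin on the whole domain, which general halfspaces do not have. Here the features depend on the marginal and the reweighting is bounded, which leads to the weaker condition of Definition~\ref{def:embedding}.

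Without noise, quasi-polynomial algorithms are known when {\em all} the halfspaces have small weights or a large margin~\cite{KOS04,KS08}. They use Newman's approximation of the sign function~\cite{New64} in the manner of~\cite{BRS95}, and so do we. For functions of $k$ unrestricted halfspaces, Alman, Patel and Servedio~\cite{APS26} achieve time $2^{\sqrt d(\log d)^{O(k)}}$ without noise. Random matrices with control over all their submatrices, as in Section~\ref{sec:lb}, were used by Sherstov~\cite{She10} to separate SQ dimension from sign-rank.

\subsection{Preliminaries}\label{ssec:prelims}

We write $\Ind\{\cdot\}$ for indicators, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

An {\em SQ learner} may draw independent examples from $\D_\bx$. It may also submit a function $g:X\to[-1,1]$ and a tolerance $\tau$, and receive an arbitrary number within $\tau$ of $\E_\D[y\,g(\bx)]$. This covers general statistical queries, since any function of $(\bx,y)$ equals $g_0(\bx)+y\,g_1(\bx)$, and the mean of $g_0$ can be estimated from unlabeled examples. Access to $\D$ conditioned on a known set of mass $\Omega(\eps)$ can be simulated with polynomial overhead.

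A learner has {\em complexity $T$} if it draws at most $T$ examples and makes at most $T$ queries, each of tolerance at least $1/T$. It must succeed with probability at least $2/3$ for every target, marginal, noise function and valid way of answering. Its hypothesis may take values in $[-1,1]$. We then view it as a randomized classifier, with error $(1-\E[y\,h(\bx)])/2$. A {\em weak} learner of complexity $T$ succeeds if $\E[y\,h(\bx)]\ge1/T$.

Running times include the time to evaluate queries, hypotheses and feature maps at a point. By cutting off runs and clipping values, we may assume that all of these bounds hold even when the learner receives invalid answers.

\section{Characterizing Learnability with Massart Noise}\label{sec:char}

In this section, we prove Theorem~\ref{thm:main}. We begin by relating $\adv_\beta$ to the noise.

\begin{claim}\label{claim:response}
For every bounded $G$, we have $\adv_\beta(G)=\min_{W:X\to[\beta,1]}\E_{\D_\bx}[WfG]$.
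\end{claim}
\begin{proof}
For real $z$, the minimum of $Wz$ over $W\in[\beta,1]$ is $\beta z_+-z_-$. Apply this at each point with $z=f(\bx)G(\bx)$.
\end{proof}

\subsection{Warm-up: Weak Learning at a Fixed Noise Rate}\label{ssec:weak}

\begin{theorem}\label{thm:weak}
Let $0\le\eta<1/2$ and $\beta=1-2\eta$, and let $T$ be a positive integer.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\CC$ has a weak SQ learner of complexity $T$ at rate $\eta$, then it has a $\beta$-leaky embedding of size $72T^3$.
\item If $\CC$ has a $\beta$-leaky embedding of size $T$, then it has a weak SQ learner of complexity $4T^{3/2}$ at rate $\eta$.
\end{enumerate}
Both transformations increase the running time by a factor of at most $\poly(T)$. Both hold for each marginal separately.
\end{theorem}

For part (i), let $\omega$ denote the random coins and the unlabeled examples of the learner. Run it on $\omega$ and answer every query with $0$. Let $\psi_\omega:X\to[-1,1]^{T+1}$ list the queries and the hypothesis of this run, padded with zeros.

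\begin{lemma}\label{lm:null}
For every $f\in\CC$ and every $W:X\to[\beta,1]$, with probability at least $2/3$ over $\omega$, some coordinate $g$ of $\psi_\omega$ satisfies $|\E_{\D_\bx}[Wfg]|\ge1/T$.
\end{lemma}
\begin{proof}
Consider the Massart distribution with $\E[y\mid\bx]=W(\bx)f(\bx)$. Consider the oracle that answers $0$ whenever this is valid, and answers exactly otherwise. If no coordinate of $\psi_\omega$ has the stated property, then this oracle answers $0$ throughout the run on $\omega$. The hypothesis is then a coordinate of $\psi_\omega$, so its correlation with $y$ is below $1/T$ and the learner fails. This happens with probability at most $1/3$.
\end{proof}

In Lemma~\ref{lm:null}, both the good event and the coordinate depend on $W$. We remove this dependence by running online gradient descent on $W$ in the analysis.

\begin{lemma}\label{lm:exchange}
Let $m=36T^2$ and let $\omega_1,\dots,\omega_m$ be independent. For every $f\in\CC$, with probability at least $2/3$ there are functions $g_1,\dots,g_m$, where $g_t$ is zero or plus or minus a coordinate of $\psi_{\omega_t}$, such that $G=\frac1m\sum_tg_t$ satisfies $\adv_\beta(G)\ge1/(3T)$.
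\end{lemma}
\begin{proof}
Let $\rho=1/\sqrt m$ and $W_1\equiv1$. Call step $t$ {\em good} if some signed coordinate $g$ of $\psi_{\omega_t}$ has $\E[W_tfg]\ge1/T$. In that case let $g_t$ be the first such $g$, and otherwise let $g_t=0$. Define $W_{t+1}(\bx)$ to be the point of $[\beta,1]$ closest to $W_t(\bx)-\rho f(\bx)g_t(\bx)$.

The function $W_t$ is determined by $\omega_1,\dots,\omega_{t-1}$. By Lemma~\ref{lm:null}, each step is good with conditional probability at least $2/3$. By the Azuma--Hoeffding inequality, at least $m/2$ steps are good, except with probability $e^{-m/18}<1/3$.

Fix any $W:X\to[\beta,1]$. Projection onto $[\beta,1]$ does not increase distances, so at every point
\[
(W_{t+1}-W)^2\le(W_t-W)^2-2\rho\,(W_t-W)fg_t+\rho^2.
\]
Summing over $t$ gives $\sum_t(W_t-W)fg_t\le1/(2\rho)+\rho m/2=\sqrt m$. Taking expectations,
\[
\E[WfG]\ge\frac1m\sum_{t=1}^m\E[W_tfg_t]-\frac1{\sqrt m}\ge\frac1{2T}-\frac1{6T}=\frac1{3T}.
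\]
The lemma follows from Claim~\ref{claim:response}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
For (i), let $N=m(T+1)\le72T^3$ and output $\phi=(\psi_{\omega_1},\dots,\psi_{\omega_m})/\sqrt N$. This uses $mT$ unlabeled examples and no labels. Let $\bw$ have entry $\pm1/\sqrt m$, with the appropriate sign, in the coordinate of each nonzero $g_t$ of Lemma~\ref{lm:exchange}, and zeros elsewhere. Then $\|\bw\|\le1$ and $\dotp{\bw}{\phi}=G/\sqrt{T+1}$. Hence $\adv_\beta(\dotp\bw\phi)\ge1/(3T\sqrt{T+1})\ge1/(72T^3)$.

For (ii), run the embedding. When it succeeds, Claim~\ref{claim:response} gives $\|\E[y\phi]\|\ge\E[y\dotp\bw\phi]\ge1/T$. So some coordinate has $|\E[y\phi_j]|\ge T^{-3/2}$. Query all coordinates with tolerance $T^{-3/2}/4$. Output the coordinate whose answer is largest in absolute value, multiplied by the sign of that answer. Its correlation with $y$ is at least $T^{-3/2}/2$.
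\end{proof}

\subsection{The General Case}\label{ssec:strong}

We now show that a smaller leak gives a smaller error.

\begin{theorem}\label{thm:strong}
Suppose that $\CC$ has a $\beta$-leaky embedding of size $T$. For every $\eta<1/2$ and $\eps\in(0,1/2)$, there is an SQ learner of complexity $\poly(T,1/\eps)$ whose error at noise rate $\eta$ is at most
\[
\frac{\eta+\beta}{1+\beta}+\eps\;\le\;\eta+\beta+\eps .
\]
Its running time is polynomial in $T$, $1/\eps$ and the running time of the embedding.
\end{theorem}

Let $\lambda=(\eta+\beta)/(1+\beta)$. We may assume $\lambda\le1/2$, since otherwise random guessing suffices. As in~\cite{DGT19}, let $\LR_\lambda(z)=(1-\lambda)z_+-\lambda z_-$. For a feature map $\phi$, define $h_\bw=\sgn\dotp\bw\phi$ and $L(\bw)=\E_\D[\LR_\lambda(-y\dotp\bw{\phi(\bx)})]$. Checking the two signs of $y\dotp\bw\phi$ gives
\begin{equation}\label{eq:loss}
L(\bw)=\E\big[(\Ind\{h_\bw(\bx)\ne y\}-\lambda)\,|\dotp\bw\phi|\big]
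=(\tfrac12-\lambda)\,\E|\dotp\bw\phi|-\tfrac12\dotp{\bw}{\E[y\phi]} .
\end{equation}
In particular, $L$ is convex.

\begin{lemma}\label{lm:negative}
If $\D$ has Massart noise of rate $\eta$, then $L(\bw)\le-\frac{1-\eta}{1+\beta}\,\adv_\beta(\dotp\bw\phi)$ for every $\bw$.
\end{lemma}
\begin{proof}
Let $G=\dotp\bw\phi$, and condition on $\bx$ in the first expression of~\eqref{eq:loss}. If $f(\bx)G(\bx)>0$, the point contributes at most $(\eta-\lambda)|G(\bx)|=-\frac{1-\eta}{1+\beta}\beta|G(\bx)|$. Otherwise it contributes at most $(1-\lambda)|G(\bx)|=\frac{1-\eta}{1+\beta}|G(\bx)|$.
\end{proof}

The next lemma is a discrete form of the thresholding lemma of~\cite{DGT19}. For $r>0$, let
\[
\Lambda_\bw(r)=\E\big[(\Ind\{h_\bw(\bx)\ne y\}-\lambda)\,\Ind\{|\dotp\bw{\phi(\bx)}|\ge r\}\big].
\]

\begin{lemma}\label{lm:threshold}
For $\|\bw\|\le1$ and any integer $M\ge1$, some $r\in\{1/M,2/M,\dots,1\}$ has $\Lambda_\bw(r)\le L(\bw)+1/M$.
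\end{lemma}
\begin{proof}
For $z\in[0,1]$, the average of $\Ind\{z\ge r\}$ over these values of $r$ is within $1/M$ of $z$. By~\eqref{eq:loss}, the average of $\Lambda_\bw(r)$ is therefore within $1/M$ of $L(\bw)$.
\end{proof}

\begin{algorithm}[H]
\caption{Learning from a leaky embedding}\label{alg:main}
\begin{algorithmic}[1]
\State Set $t=\Theta(\log(T/\eps))$, $\alpha=1/(4T\sqrt t)$, $M=\lceil4/\alpha\rceil$ and $S=X$.
\While{an estimate of $\pr[\bx\in S]$, accurate to $\eps/4$, is at least $3\eps/4$}
\State Work with $\D$ conditioned on $\bx\in S$.
\State\label{step:embed} Run the embedding $t$ times, and let $\phi=(\phi^{(1)},\dots,\phi^{(t)})/\sqrt t$.
\State\label{step:min} Find $\bw$ in the unit ball that minimizes $L$ up to an additive $\alpha/2$.
\State\label{step:thr} Estimate $\Lambda_\bw(r)$ within $\alpha/16$ for all $r\in\{1/M,\dots,1\}$. Choose $r$ with the smallest estimate.
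\State Classify $R=\{\bx\in S:|\dotp\bw{\phi(\bx)}|\ge r\}$ by $h_\bw$, and set $S\leftarrow S\setminus R$.
\EndWhile
\State Return the resulting decision list, with an arbitrary label on $S$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Consider one iteration of Algorithm~\ref{alg:main}, and suppose that all estimates have the stated accuracy. Then $S$ has mass at least $\eps/2$. The conditional distribution still has Massart noise of rate $\eta$ with respect to $f$.

Except with probability $3^{-t}$, one of the runs in Step~\ref{step:embed} succeeds. Some vector in the unit ball then has advantage at least $1/(T\sqrt t)$ for $\phi$. Since $(1-\eta)/(1+\beta)\ge1/4$, Lemma~\ref{lm:negative} gives $\min L\le-\alpha$. So Step~\ref{step:min} finds $\bw$ with $L(\bw)\le-\alpha/2$. By Lemma~\ref{lm:threshold}, some threshold has $\Lambda_\bw(r)\le-\alpha/4$, and the one chosen in Step~\ref{step:thr} has $\Lambda_\bw(r)\le-\alpha/8$.

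This inequality has two consequences: the error of $h_\bw$ conditioned on $R$ is at most $\lambda$, and $R$ contains at least an $\alpha/8$ fraction of the mass of $S$. The loop therefore ends after $K=O(\alpha^{-1}\log(1/\eps))$ iterations, and at that time $S$ has mass at most $\eps$. The total error is at most $\lambda+\eps$.

To implement Step~\ref{step:min}, use the second expression in~\eqref{eq:loss}. One query per coordinate estimates $\E[y\phi]$ within $\alpha/8$ in norm. The other term involves no labels. Projected stochastic gradient descent on $O(\alpha^{-2}\log K)$ unlabeled examples minimizes the resulting objective within $\alpha/4$, with failure probability at most $1/(20K)$. Each value $\Lambda_\bw(r)$ takes one query and an unlabeled estimate, because $\Ind\{h_\bw\ne y\}=(1-yh_\bw)/2$. With a large enough constant in $t$, a union bound over the $K$ iterations gives success probability at least $2/3$. All costs are polynomial, as claimed.
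\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To get (b) from (a), apply Theorem~\ref{thm:weak}(i) with $\eta=(1-\beta)/2$. To get (c) from (b), apply Theorem~\ref{thm:strong} with leak and accuracy both equal to $\eps/2$. To get (a) from (c), take $\eps=(1-2\eta)/4$. Each step preserves polynomial running time.
\end{proof}

\section{Algorithm for Functions of Several Halfspaces}\label{sec:halfspaces}

Let $X$ be any set of nonzero vectors in $\Z^d$ of bit complexity at most $b$, where $d\ge2$. The algorithm does not need to know $X$. Let $\mathcal F_{k,\gamma}$ be the class of functions
\[
f(\bx)=F\big(\sgn\dotp{\bw_0}{\bx},\sgn\dotp{\bw_1}{\bx},\dots,\sgn\dotp{\bw_k}{\bx}\big),
\]
where $F:\{\pm1\}^{k+1}\to\{\pm1\}$ is arbitrary, the $\bw_j$ are unit vectors, and every $\bx\in X$ satisfies $\dotp{\bw_0}\bx\ne0$ and $|\dotp{\bw_j}\bx|\ge\gamma\|\bx\|$ for $j\ge1$. The condition on $\bw_0$ is no restriction: $X$ is finite, so we may append a constant coordinate and shift the threshold slightly.

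\begin{theorem}\label{thm:halfspaces}
For every $\beta\in(0,1]$, the class $\mathcal F_{k,\gamma}$ has a $\beta$-leaky embedding of size
$T=(d/\gamma)^{O(k\log(2k)\log(d/\gamma))}\beta^{-O(1)}$, which runs in time $\poly(T,b)$.
\end{theorem}

Theorem~\ref{thm:halfspaces-informal} follows by applying Theorem~\ref{thm:strong} with leak and accuracy $\eps/2$, and answering the queries with labeled samples. For the proof, decrease $\gamma$ so that $\gamma=2^{-\ell}\le1/(4d)$ for an integer $\ell$. This does not affect the stated bound. We use the following algorithmic form of Forster's transform.

\begin{lemma}[\cite{DKT21}]\label{lm:forster}
Given a multiset of $m$ nonzero vectors in $\Z^d$ of bit complexity $b$, one can compute in time $\poly(m,d,b)$ a nonzero subspace $V$ and an invertible linear map $A:V\to V$ with the following properties. At least a $\dim(V)/d$ fraction of the vectors lie in $V$. For every unit $\bu\in V$, the average of $\dotp{\bu}{A\bx}^2/\|A\bx\|^2$ over these vectors is at least $1/(2\dim V)$.
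\end{lemma}

Apply the lemma to $\poly(d)$ unlabeled examples. Let $\bz(\bx)=A\bx/\|A\bx\|$ for $\bx\in V$, and $\bz(\bx)=0$ otherwise.

\begin{claim}\label{claim:heavy}
With probability at least $2/3$, every unit $\bu\in V$ satisfies $\pr_{\D_\bx}[\dotp{\bu}{\bz(\bx)}^2\ge1/(4d)]\ge1/(8d)$.
\end{claim}
\begin{proof}
On the sample, $\dotp\bu\bz^2$ lies in $[0,1]$ and has mean at least $1/(2d)$. So it is at least $1/(4d)$ on at least a $1/(4d)$ fraction of the sample. As $V$, $A$ and $\bu$ vary, this event is always the intersection of a subspace with a set defined by one quadratic inequality. Such sets have VC dimension $O(d^2)$, and the claim follows by uniform convergence.
\end{proof}

We next construct a polynomial that is correct whenever every halfspace has a margin. Write $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$.

\begin{lemma}\label{lm:newman}
For some $D=O(k\log(2k)\,\ell)$ and every $F$, there is a polynomial $P(s_0,\dots,s_k)$ of degree at most $D$, with $\|P\|_1\le4^D$, such that
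\[
F(\sgn\,s_0,\dots,\sgn\,s_k)\cdot P(s_0,\dots,s_k)\ge\gamma^D/2\qquad\text{whenever }\gamma\le|s_j|\le1\text{ for all }j.
\]
\end{lemma}
\begin{proof}
Following~\cite{New64,BRS95}, let $Q(s)=\prod_{i=0}^{\ell}(s+2^{-i})$. Every $s\in[\gamma,1]$ lies in $[2^{-i},2^{1-i}]$ for some $0\le i\le\ell$. For this $i$ we have $|s-2^{-i}|\le(s+2^{-i})/3$, and hence $|Q(-s)|\le Q(s)/3$. Also $Q(s)\ge\gamma^{\ell+1}$ and $\|Q\|_1\le2^{\ell+1}$.

Let $t=\lceil\log_9(3k+3)\rceil$ and $D=2t(k+1)(\ell+1)$, and define
\[
P(s_0,\dots,s_k)=\sum_{\sigma\in\{\pm1\}^{k+1}}F(\sigma)\prod_{j=0}^kQ(\sigma_js_j)^{2t}.
\]
Then $\|P\|_1\le2^{k+1}2^D\le4^D$. The term with $\sigma_j=\sgn\,s_j$ for all $j$ has the desired sign, and its magnitude is $\mu=\prod_jQ(|s_j|)^{2t}\ge\gamma^D$. The other terms have total magnitude at most $((1+9^{-t})^{k+1}-1)\mu\le(e^{1/3}-1)\mu\le\mu/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halfspaces}]
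Let $p=2D+3+\lceil\log(1/\beta)/\log(1/\gamma)\rceil$ and $D'=2p+D$. The embedding outputs
\[
\phi(\bx)=\Big(\tfrac1{\sqrt3}\big(1,\ \bz(\bx),\ \bx/\|\bx\|\big)\Big)^{\otimes D'}.
\]
This vector has norm at most $1$ and dimension $(2d+1)^{D'}\le\gamma^{-D'}$.

Fix $f$, and assume the event of Claim~\ref{claim:heavy}. The subspace $V$ contains a point of $X$, so the linear form $\bv\mapsto\dotp{\bw_0}{A^{-1}\bv}$ on $V$ is nonzero. It is therefore a positive multiple of $\dotp\bu\bv$ for some unit $\bu\in V$. Let $s_0=\dotp{\bu}{\bz(\bx)}$, and let $s_j=\dotp{\bw_j}\bx/\|\bx\|$ for $j\ge1$. All of these lie in $[-1,1]$, and $s_0$ has the sign of $\dotp{\bw_0}\bx$ whenever it is nonzero. Set
\[
G=s_0^{2p}\,P(s_0,\dots,s_k).
\]

With probability at least $1/(8d)$ we have $s_0^2\ge1/(4d)\ge\gamma$. On this event Lemma~\ref{lm:newman} applies, so
\[
\E[(fG)_+]\ge\frac{\gamma^{p+D}}{16d}\ge\gamma^{p+D+2}.
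\]
On the other hand, $fG<0$ is possible only when $|s_0|<\gamma$. By the choice of $p$,
\[
\E[(fG)_-]\le\gamma^{2p}4^D\le\gamma^{2p-D}\le\gamma\beta\cdot\gamma^{p+D+2}.
\]
Hence $\adv_\beta(G)\ge\beta\gamma^{p+D+2}/2$.

Each monomial in $s_0,\dots,s_k$ of degree at most $D'$ equals $3^{D'/2}$ times the inner product of $\phi$ with a tensor product of unit vectors. So $G=\dotp\bw\phi$ for some $\bw$ with $\|\bw\|\le3^{D'/2}4^D$. After normalizing $\bw$, the advantage is at least $\beta\gamma^{O(D')}$. Finally, $\gamma^{-D'}=\gamma^{-O(D)}\beta^{-O(1)}$, which gives the stated size.
\end{proof}

\begin{remark}
The function $G$ may have the wrong sign on most of the distribution. This is why lower bounds on threshold degree do not apply. The remaining points are handled in later rounds of Algorithm~\ref{alg:main}, with new transforms.
\end{remark}

\section{Lower Bounds and Noise Thresholds}\label{sec:lb}

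In this section, we prove Theorem~\ref{thm:threshold}. Let $X=\{0,1\}^n$ and $d=n^5$. Let $\beta_0=1-2\eta_0$ and $\beta=\beta_0+2/n\le1$. Thus noise of rate $\eta_0-1/n$ means that $W$ takes values in $[\beta,1]$.

Concepts are indexed by $\theta\in\{0,1\}^n$. Choose, all independently, standard Gaussian vectors $\bu_\theta,\bv_\bx\in\R^d$ and signs $\xi_\theta(\bx)$ that equal $-1$ with probability $\beta_0/(1+\beta_0)$. Define
\[
s_\theta(\bx)=\dotp{\bu_\theta}{\bv_\bx}/\sqrt d,\qquad f_\theta(\bx)=\xi_\theta(\bx)\,\sgn(s_\theta(\bx)).
\]
These random choices define the class $\{f_\theta\}$ and are known to the learner. We also set
\[
\big(W_\theta(\bx),\chi_\theta(\bx)\big)=\begin{cases}(\beta_0,\ \beta)&\text{if }\xi_\theta(\bx)=1,\\(1,\ -1)&\text{if }\xi_\theta(\bx)=-1.\end{cases}
\]
Over the choice of the signs, $\E[W_\theta(\bx)\xi_\theta(\bx)]=0$ and $\E[\chi_\theta(\bx)]=(\beta-\beta_0)/(1+\beta_0)\ge1/n$. The following lemma is proved in Appendix~\ref{app:random}. We fix a class for which it holds.

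\begin{lemma}\label{lm:random}
With probability $1-o(1)$, all the vectors $\bu_\theta,\bv_\bx$ have norm at most $2\sqrt d$, and the following hold. In (i) and (ii), $A$ ranges over all sets of $d$ indices and $B$ over all sets of $d$ points.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The matrix $(s_\theta(\bx))_{\theta\in A,\bx\in B}$ has spectral norm at most $16n\sqrt d$.
\item The average of $\chi_\theta(\bx)|s_\theta(\bx)|$ over $A\times B$ is at least $1/(2n)$.
\item The full matrix $Z=(W_\theta(\bx)f_\theta(\bx))_{\theta,\bx}$ has spectral norm $O(2^{n/2})$.
\end{enumerate}
\end{lemma}

\subsection{Lower Bound at the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Let $\D_\bx$ be uniform and let $\phi:X\to\B_N$ be any feature map. Applying Lemma~\ref{lm:random}(iii) to each coordinate of $\phi$ gives
\[
\sum_\theta\big\|\E[W_\theta f_\theta\phi]\big\|^2\le2^{-n}\|Z\|^2\,\E\|\phi\|^2=O(1).
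\]
By Claim~\ref{claim:response}, for the target $f_\theta$ every $\bw\in\B_N$ has $\adv_{\beta_0}(\dotp\bw\phi)\le\|\E[W_\theta f_\theta\phi]\|$. So a single feature map achieves advantage $1/T$ for only $O(T^2)$ targets. An embedding must do so for at least $\frac23\cdot2^n$ targets in expectation. Hence every $\beta_0$-leaky embedding has size $\Omega(2^{n/2})$. By Theorem~\ref{thm:weak}(i), every weak SQ learner has complexity $\Omega(2^{n/6})$.
\end{proof}

\subsection{Optimal Learning Below the Threshold}

We first treat marginals that have no heavy points.

\begin{lemma}\label{lm:list}
Suppose that every point has mass at most $1/d$ and that the noise rate is $\eta_0-1/n$. There is an SQ procedure of complexity $\poly(n)$ that, with probability at least $0.99$, outputs a list of fewer than $2d$ indices that contains the index $\theta^*$ of the target.
\end{lemma}
\begin{proof}
Define $p(\theta)=\E_{\D_\bx}[\chi_\theta|s_\theta|]$ and $q(\theta)=\E_\D[y\,s_\theta(\bx)]$. A distribution whose atoms are at most $1/d$ is a convex combination of uniform distributions on sets of $d$ points. We use this in the first two of the following three observations.
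\begin{enumerate}[itemsep=0pt]
\item By Lemma~\ref{lm:random}(ii), the average of $p$ over any $d$ indices is at least $1/(2n)$. So fewer than $d$ indices have $p(\theta)<1/(2n)$.
\item By Lemma~\ref{lm:random}(i) and $|\E[y\mid\bx]|\le1$, the average of $q$ over any $d$ indices is at most $16n/\sqrt d$, which is less than $1/(8n)$ for large $n$. So fewer than $d$ indices have $q(\theta)\ge1/(8n)$.
\item We have $\E[y\,s_{\theta^*}\mid\bx]=W\xi_{\theta^*}|s_{\theta^*}|\ge\chi_{\theta^*}|s_{\theta^*}|$, because $W\in[\beta,1]$. So $q(\theta^*)\ge p(\theta^*)$.
\end{enumerate}

We compute estimates $\hat p,\hat q$ that are within $1/(16n)$ of $p,q$ for all $\theta$. Since $|s_\theta|\le4\sqrt d$, Hoeffding's inequality and a union bound show that $\poly(n)$ unlabeled examples suffice for $\hat p$. For $\hat q$, note that $q(\theta)=\dotp{\bu_\theta}{\E[y\bv_\bx]}/\sqrt d$. So $d$ queries of tolerance $1/\poly(n)$ suffice.

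Output all $\theta$ with $\hat p(\theta)<3/(8n)$ or $\hat q(\theta)\ge3/(16n)$. By the first two observations, there are fewer than $2d$ of them. If $\hat p(\theta^*)\ge3/(8n)$, then the third gives $\hat q(\theta^*)\ge1/(4n)$. So $\theta^*$ is on the list in either case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $H$ be the set of points seen among $m=O(nd/\eps)$ unlabeled examples. With probability at least $0.99$, it contains every point of mass at least $\eps/(4d)$. For each $\bx_0\in H$, query the indicator of $\bx_0$ with tolerance $\eps/(2m)$ and predict the sign of the answer. A wrong prediction at $\bx_0$ adds $|\E[y\Ind\{\bx=\bx_0\}]|$ to the error, and can occur only if this quantity is at most the tolerance. So the excess error on $H$ is at most $\eps/2$.

Next, estimate the mass of $X\setminus H$ within $\eps/8$. If the estimate is below $3\eps/8$, predict arbitrarily there, at a cost of at most $\eps/2$. Otherwise the mass is at least $\eps/4$, so the conditional marginal on $X\setminus H$ has atoms at most $1/d$. Apply Lemma~\ref{lm:list} to the conditional distribution. For each listed $\theta$, query $f_\theta\cdot\Ind\{\bx\notin H\}$ with tolerance $\eps/2$, and predict on $X\setminus H$ with the concept whose answer is largest. Its correlation with $y$ there is within $\eps$ of that of the target, so its excess error is at most $\eps/2$. The total error is at most $\opt+\eps$.
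\end{proof}

\section{Conclusions}\label{sec:conc}

For SQ algorithms with unlabeled data, learning with Massart noise is equivalent to constructing a leaky embedding, a task that involves neither labels nor noise. This equivalence gives an algorithm for a class of high threshold degree, and it shows that the tolerable noise rate of a class can be any number in $(0,1/2)$.

Several questions remain open. Do intersections of two unrestricted halfspaces have leaky embeddings of quasi-polynomial size? Our argument stops because the two linear forms may be large on disjoint sets. Does Theorem~\ref{thm:threshold} hold with an explicit class and a polynomial-time learner, or with a learner that has no unlabeled examples? Finally, is there a comparably simple characterization of the classes that can be learned to error $\opt+\eps$?

\appendix

\section{Properties of the Random Class}\label{app:random}

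We prove Lemma~\ref{lm:random} using three standard facts (see, e.g.,~\cite{Ver18}).
\begin{itemize}[itemsep=0pt]
\item A $\kappa$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/(2\kappa^2)}$.
\item A $d\times d$ standard Gaussian matrix has spectral norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$.
\item An $N\times N$ matrix with independent mean-zero entries in $[-1,1]$ has spectral norm $O(\sqrt N)$ with probability $1-e^{-\Omega(N)}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lm:random}]
Let $U_A$ and $V_B$ be the $d\times d$ matrices with rows $\bu_\theta$ for $\theta\in A$ and $\bv_\bx$ for $\bx\in B$. There are at most $2^{nd}$ choices for each of $A$ and $B$. By the second fact with $t=2\sqrt{nd}$, with probability $1-o(1)$ all of these matrices have spectral norm at most $4\sqrt{nd}$. By the first fact, with probability $1-o(1)$ all the vectors $\bu_\theta,\bv_\bx$ have norm in $[0.9\sqrt d,2\sqrt d]$. The matrix in (i) is $U_AV_B^\top/\sqrt d$, so (i) follows.

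For (ii), first fix vectors $\bv_\bx$ that satisfy these bounds, and fix $A$ and $B$. View
\[
\Gamma=\frac1{d^2}\sum_{\theta\in A,\,\bx\in B}|s_\theta(\bx)|
\]
as a function of the Gaussian matrix $U_A$. Its mean is at least $0.9\sqrt{2/\pi}\ge0.7$. The absolute values of the entries of a $d\times d$ matrix sum to at most $d$ times its Frobenius norm. So $\Gamma$ has Lipschitz constant at most $d^{-3/2}\|V_B\|\le4\sqrt n/d$, and $\Gamma\ge0.6$ except with probability $e^{-\Omega(d^2/n)}$. Since $d=n^5$, a union bound over the $2^{2nd}$ pairs $(A,B)$ shows that this holds for all of them with probability $1-o(1)$.

Now fix all the Gaussian vectors so that the above events hold. The variables $\chi_\theta(\bx)$ are independent, lie in $[-1,1]$, and have a common mean of at least $1/n$. So the average in (ii) has mean at least $0.6/n$. Moreover,
\[
\sum_{\theta\in A,\,\bx\in B}s_\theta(\bx)^2\le\|U_A\|^2\|V_B\|_F^2/d\le64nd^2.
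\]
By Hoeffding's inequality, the average falls below $1/(2n)$ with probability at most $e^{-\Omega(d^2/n^3)}=e^{-\Omega(n^2d)}$. Another union bound over $(A,B)$ gives (ii).

Finally, with the Gaussian vectors fixed, the entries $W_\theta(\bx)\xi_\theta(\bx)\,\sgn(s_\theta(\bx))$ of $Z$ are independent, have mean zero and lie in $[-1,1]$. The third fact gives (iii).
\end{proof}

\end{document}
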